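\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\wick}[1]{{:}#1{:}}

\begin{document}

\title[Sharp degree thresholds for elliptic matrices]{Sharp Degree Thresholds for Global Fluctuations of Complex Gaussian Elliptic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider independent complex $N\times N$ Gaussian elliptic matrices with fixed parameters $\gamma_1,\dots,\gamma_d$, and let $D=\sum_i\gamma_i^2$. For $D\ne1$ we determine the degrees $n$ up to which the limiting covariance formula and the central limit theorem hold uniformly for traces of all polynomials in these matrices. If $D<1$, they hold if and only if $n=o(\sqrt N)$. If $D>1$, they hold if and only if $4\log_DN-n\to\infty$. For polynomials in one matrix and its adjoint, the threshold is $4\log_2N$ whenever $|\gamma|<1$. For $D>1$ we also show that limit laws in the Wiener chaos of order $k+1$ first appear at degree $(4k+o(1))\log_DN$.
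\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Elliptic matrices and their global fluctuations}

\begin{definition}\label{def:ell}
A \emph{normalized complex Gaussian elliptic matrix} of parameter $\gamma\in[-1,1]$ is
\[
X=\sqrt{\tfrac{1+\gamma}2}\,H+\mathrm i\sqrt{\tfrac{1-\gamma}2}\,H',
\]
where $H,H'$ are independent $N\times N$ GUE matrices whose entries have variance $1/N$.
\end{definition}

\noindent\textbf{Convention.} Throughout, $X_1,\dots,X_d$ are independent matrices of this kind, with parameters $\gamma_1,\dots,\gamma_d$ that do not depend on $N$. For a non-commutative polynomial $P$ in $d$ variables we put
\[
F_N(P)=\Tr P(X_1,\dots,X_d)-\E\Tr P(X_1,\dots,X_d).
\]
Polynomials that involve adjoints are covered by Corollary~\ref{cor:star}. For a scalar $F$ we write $F^1=F$ and $F^*=\overline F$, and $\kappa_r$ is the $r$-th classical cumulant.

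\medskip
Wu and Yin \cite{WY} evaluate the limiting covariances of such traces by cutting non-crossing annular pairings into spokes and arcs. They use this to give a direct proof of asymptotic second-order freeness, which includes the vanishing of all higher cumulants; see also \cite{MS06,MSS07,DP}. Thus the family $F_N(P)$ converges, in moments and in finite-dimensional law, to a centered complex Gaussian family $F_\infty(P)$. We write $\sigma(P)^2=\E|F_\infty(P)|^2$. These results concern fixed polynomials. We ask how far they extend when the degree grows with $N$.

\subsection{Polynomials of growing degree}

For functions of one matrix, the known thresholds are powers of $N$. For Wigner matrices, traces of powers of order $o(N^{2/3})$ are asymptotically Gaussian \cite{SS}, and Chebyshev polynomials detect the spectral edge at degree $N^{1/3}$ \cite{FS}. For a complex Ginibre matrix, $\E|\Tr X^n|^2/n$ departs from its planar value at $n\asymp\sqrt N$; see Seleznova and D\"ornemann \cite{SD}, who also treat higher moments.

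For several matrices, Bao and Munoz George \cite{BM} bound cumulants of growing order for a fixed polynomial. Collins and Nagatsu \cite[Proposition 3.3]{CN}, building on \cite{CGV}, obtain multi-trace expansions with explicit error bounds. Applied to $\Tr P$, these bounds contain a factor $(Cd)^{\deg P}$. This leaves open whether the exponential loss is real. We show that it can be, and we find its exact rate. We know of no earlier sharp threshold for all polynomials in several Gaussian matrices.

\subsection{Main results}

Let $\mathcal P_n=\{P:\deg P\le n,\ \sigma(P)\le1\}$. For $r\ge2$ set
\[
\Delta_r(N,n)=\sup\Big|\kappa_r\big((F_N(P_j)^{\tau(j)})_{j\le r}\big)-\kappa_r\big((F_\infty(P_j)^{\tau(j)})_{j\le r}\big)\Big|,
\]
where the supremum is over $P_1,\dots,P_r\in\mathcal P_n$ and $\tau:\{1,\dots,r\}\to\{1,*\}$. So $\Delta_2$ is the worst error in the limiting covariance formula, measured in units of the limiting standard deviations. Its size is governed by
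\[
D=\gamma_1^2+\dots+\gamma_d^2 .
\]

\begin{theorem}\label{thm:threshold}
Suppose that $D\neq1$, and let $n=n(N)\ge1$. As $N\to\infty$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\Delta_2(N,n)\to0$.
\item $\Delta_r(N,n)\to0$ for every $r\ge3$.
\item For every choice of $P_N\in\mathcal P_{n(N)}$, all subsequential limit laws of $F_N(P_N)$ are Gaussian (possibly degenerate).
\item $n=o(\sqrt N)$ in the case $D<1$, and $4\log_DN-n\to+\infty$ in the case $D>1$.
\end{enumerate}
\end{theorem}

For example, take two matrices with the same parameter $\gamma$. As $|\gamma|$ crosses $1/\sqrt2$, the admissible degree drops from order $\sqrt N$ to $4\log N/\log(2\gamma^2)$. For $D>1$ the breakdown takes place within a bounded window of degrees. The next theorem gives the order of the error, and also what we can prove at $D=1$.

\begin{theorem}\label{thm:rate}
The following hold, with constants that depend only on $\gamma_1,\dots,\gamma_d$.
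\begin{enumerate}[\rm(i)]
\item If $D<1$ and $4\le n\le\sqrt N$, then $\Delta_2(N,n)\asymp n^4/N^2$.
\item If $D>1$ and $4\le n\le N^{1/100}$, then $\Delta_2(N,n)\asymp D^{n/2}/N^2$. The lower bound holds for all $n\ge4$ and all $N$.
\item Let $D=1$. If $n=o(N^{1/3})$, then $\Delta_r(N,n)\to0$ for all $r\ge2$. Conversely, $\Delta_2(N,n)\to0$ forces $n=o(\sqrt N)$, and it forces $n=o(N^{1/3})$ if some $|\gamma_i|=1$.
\end{enumerate}
\end{theorem}

We do not determine the threshold when $D=1$ and all $|\gamma_i|<1$. The scale $\sqrt N$ for one Ginibre matrix and the scale $N^{1/3}$ for one GUE matrix are the known ones recalled above.

For $D>1$, the threshold $4\log_DN$ is the first of an infinite sequence.

\begin{theorem}\label{thm:chaos}
Suppose that $D>1$. Fix an integer $k\ge1$ and $\varepsilon>0$.
\begin{enumerate}[\rm(i)]
\item Let $\deg P_N\le(4k-\varepsilon)\log_DN$ and $\sigma(P_N)>0$. For large $N$ put $Z_N=F_N(P_N)/\|F_N(P_N)\|_2$. There are polynomials $Y_N$ of degree at most $k$ in jointly Gaussian variables, with $\|Y_N\|_2=1$, such that
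\[
\E Z_N^p\overline{Z_N}^{\,q}-\E Y_N^p\overline{Y_N}^{\,q}\longrightarrow0\qquad\text{for all integers }p,q\ge0 .
\]
In particular, every subsequential limit in law $Z$ satisfies $\|Z\|_p\le p^{k/2}$ for all even $p$.
\item There are explicit polynomials $P_N$, of degree at most $(4k+\varepsilon)\log_DN$ for large $N$, such that $F_N(P_N)\to\eta\,\xi^k$ in law and in moments. Here $\eta$ and $\xi$ are independent nonzero centered complex Gaussian variables.
\end{enumerate}
\end{theorem}

The norm $\|\eta\xi^k\|_p$ has order $p^{(k+1)/2}$, so no nonzero multiple of the limit in (ii) can occur in (i). Hence the constant $4k$ is optimal for every $k$.

If $|\gamma|<1$, then $X,X^*$ and $H,H'$ in Definition~\ref{def:ell} have the same linear span. A GUE matrix is elliptic with parameter $1$, so we obtain the following statement in the setting of \cite{WY}.

\begin{corollary}\label{cor:star}
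If all $|\gamma_i|<1$, then Theorems~\ref{thm:threshold}--\ref{thm:chaos} hold for polynomials in $X_1,X_1^*,\dots,X_d,X_d^*$, with $D$ replaced by $2d$. For one matrix, the covariance formula and the central limit theorem therefore hold uniformly over $*$-polynomials of degree at most $n$ if and only if $4\log_2N-n\to+\infty$.
\end{corollary}

The obstruction can be seen in one example. For a word $u=(u_1,\dots,u_\ell)$, let $X_u=X_{u_1}\cdots X_{u_\ell}$ and $\gamma_u=\gamma_{u_1}\cdots\gamma_{u_\ell}$, and let $\bar u$ be the reversed word. Consider
\begin{equation}\label{eq:example}
\sum_{|u|=\ell}\gamma_u\Tr(X_1X_uX_1X_{\bar u}).
\end{equation}
After lower-order terms are subtracted to cancel the arcs, the spokes give a standard deviation of order $D^{\ell/2}$. Pairing $X_u$ with $X_{\bar u}$, however, leaves the term $D^\ell N^{-1}(\Tr X_1)^2$. The two are comparable when $2\ell=4\log_DN+O(1)$. The main work is to show that no polynomial does worse.

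Several ingredients are borrowed. The diagonalization of the limiting covariance by cyclic Wick polynomials is due to Mingo and Speicher \cite{MS06}, and Fran\c cois and Garc\'ia-Zelada \cite{FG} treat one elliptic matrix. The removal of backtracking and the reduction to trivalent diagrams follow \cite{Ok,FS}. The idea behind \eqref{eq:example}, that averaging $X_uAX_u^*$ over long words recovers the trace of $A$, is familiar from quantum expanders \cite{Ha}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} sets up partial pairings and Wick products. Section~\ref{sec:ladder} removes the arcs and decomposes the remaining pairs into ladders. Section~\ref{sec:proof} proves the three theorems.

\section{Preliminaries}\label{sec:prelim}

Multiplying $X_j$ by $\mathrm i$ changes the sign of $\gamma_j$, so \emph{we assume that all $\gamma_j\ge0$}. The letter $C$ denotes a positive constant that may depend on the $\gamma_j$ and on fixed integers $r,p,k$.

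\subsection{Some combinatorics}

Let $V=\mathbb C^d$, with orthonormal basis $e_1,\dots,e_d$. A \emph{system of circles} is a finite set of points with a permutation $\rho$, whose cycles are the circles. We write $x\pm1$ for $\rho^{\pm1}(x)$. A \emph{tensor} $f$ on the system has one factor $V$ at each point, and $\|f\|$ is its Hilbert norm. For a basis tensor $f$, we define $\Tr_f$ by replacing each $e_i$ by $X_i$ and multiplying the traces read along the circles. We extend this definition linearly.

The conjugate $\Tr_f^*$ has the same form, with $X_i^*$ in place of $X_i$ and with the reversed, conjugated tensor. We say that its circles have \emph{type} $*$, and we keep the letter $f$ for this tensor. All other circles have type $1$.

\begin{definition}
A \emph{partial pairing} $\alpha$ is a set of disjoint pairs of points, viewed also as an involution that fixes the unpaired points. It is a \emph{pairing} if every point is paired. It is \emph{reduced} if it has no \emph{adjacent pair} $\{x,x+1\}$.

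A cycle of $\rho\alpha$ is \emph{closed} if all its points are paired. Let $v(\alpha)$ be the number of closed cycles, and put
\[
h(\alpha)=|\alpha|-v(\alpha).
\]
Deleting the paired points from the other cycles gives a new system of $b(\alpha)$ circles. The \emph{contraction} $K_\alpha f$ is the tensor on this new system obtained by applying a bilinear form to each pair. The form is $(e_i,e_j)\mapsto\gamma_i\delta_{ij}$ if the two points have the same type, and $(e_i,e_j)\mapsto\delta_{ij}$ otherwise.
\end{definition}

Contractions can be performed in stages. If $\alpha=\alpha_1\sqcup\alpha_2$, and $\alpha_2$ is read on the circles left by $\alpha_1$, then $\rho\alpha=(\rho\alpha_1)\alpha_2$ gives
\begin{equation}\label{eq:stages}
h(\alpha)=h(\alpha_1)+h(\alpha_2),\qquad K_\alpha=K_{\alpha_2}K_{\alpha_1}.
\end{equation}
The pairs of $\alpha$ group the circles into connected components, and $h$ is additive over components. If $\alpha$ is connected on $r$ circles, Euler's formula \cite[Theorem 5.9]{MS17} reads
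\begin{equation}\label{eq:euler}
h(\alpha)=2g-2+r+b(\alpha)\qquad\text{for an integer }g\ge0 .
\end{equation}
When $g=b=0$, the cases $r=1$ and $r=2$ are the non-crossing pairings and the non-crossing annular pairings, respectively.

\begin{lemma}\label{lem:norm}
\begin{enumerate}[\rm(i)]
\item On circles of a single type, $\|K_\alpha f\|\le D^{|\alpha|/2}\|f\|$.
\item If a pairing $\pi$ has no pair inside a single $f_j$, then $|K_\pi(f_1\otimes\dots\otimes f_p)|\le\prod_j\|f_j\|$.
\item Let $D\le1$, let each $c_j$ be a tensor on one circle, and let $s(\pi)$ be the number of same-type pairs of a pairing $\pi$. Then $|K_\pi(c_1\otimes\dots\otimes c_r)|\le D^{s(\pi)/2}\prod_j\|c_j\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The same-type form is a functional of norm $\sqrt D$ on $V\otimes V$, which gives (i). For (ii), absorb the matrix $\operatorname{diag}(\gamma_i)$ of each same-type pair into one of its two tensors. This costs a factor $\max_i\gamma_i\le\min(1,\sqrt D)$. Then merge the tensors two at a time along all their common pairs. By Cauchy--Schwarz, the norm of a merged tensor is at most the product of the two norms. For (iii), apply (i) to the pairs inside each $c_j$ and then argue as for (ii).
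\end{proof}

\subsection{Wick products}

Let $I_N(f)=\wick{\Tr_f}$ be the Wick product with respect to the Gaussian matrix entries. If $f$ is a scalar, then $I_N(f)=f$. For $\tau,\tau'\in\{1,*\}$,
\[
\E\,(X_i^\tau)_{ab}(X_j^{\tau'})_{a'b'}=N^{-1}\delta_{ij}\delta_{ab'}\delta_{ba'}\cdot\begin{cases}\gamma_i,&\tau=\tau',\\1,&\tau\ne\tau'.\end{cases}
\]
Thus each pair gives a factor $N^{-1}$, and each closed cycle gives a free index. The diagram formulas for Gaussian variables \cite[Chapter 3]{Ja} take the following form.

\begin{lemma}[Wick's formula]\label{lem:wick}
\begin{enumerate}[\rm(i)]
\item $\Tr_f=\sum_\alpha N^{-h(\alpha)}I_N(K_\alpha f)$, summed over all partial pairings.
\item If each $c_j$ is a tensor on one circle, then $\kappa_r\big((\Tr_{c_j}^{\tau(j)})_{j\le r}\big)=\sum_\pi N^{-h(\pi)}K_\pi(c_1\otimes\dots\otimes c_r)$, summed over the connected pairings.
\item $\E\prod_{j\le p}I_N(f_j)^{\tau(j)}=\sum_\pi N^{-h(\pi)}K_\pi(f_1\otimes\dots\otimes f_p)$, summed over the pairings with no pair inside a single $f_j$.
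\end{enumerate}
\end{lemma}

We also use hypercontractivity \cite[Chapter 5]{Ja}: a polynomial $Y$ of degree at most $k$ in jointly Gaussian variables satisfies
\begin{equation}\label{eq:hyper}
\|Y\|_p\le(p-1)^{k/2}\|Y\|_2,\qquad p\ge2 .
\end{equation}

\section{Reduced pairings and the ladder decomposition}\label{sec:ladder}

\subsection{Removing the arcs}

We regard $c\in V^{\otimes m}$ both as a homogeneous polynomial and as a tensor on the circle $\mathbb Z/m$. Let $R$ be the cyclic shift and let $\Pi=m^{-1}\sum_{j=0}^{m-1}R^j$. We call $c$ \emph{cyclic} if $\Pi c=c$. Define the polynomial
\[
T(c)=\sum_\omega(-1)^{|\omega|}K_\omega c,
\]
where $\omega$ runs over the sets of disjoint adjacent pairs that leave at least one point unpaired. Then $T(c)-c$ has degree less than $m$, and $\Tr_c=\Tr_{\Pi c}$. By induction on the degree, every $P$ of degree at most $n$ has cyclic \emph{coordinates} $c_m\in V^{\otimes m}$, independent of $N$, such that
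\[
F_N(P)=\sum_{m=1}^nF_N(T(c_m)).
\]
Put $G(c)=F_\infty(T(c))$. Let $\mathcal A_m$ be the set of reduced partial pairings of $\mathbb Z/m$ with at least one unpaired point.

\begin{proposition}\label{prop:reduced}
For $r\ge2$ and tensors $c_1,\dots,c_r$ on one circle each,
\begin{equation}\label{eq:cum}
\kappa_r\big((F_N(T(c_j))^{\tau(j)})_{j\le r}\big)=\sum_{\pi\ \mathrm{connected,\ reduced}}N^{-h(\pi)}K_\pi(c_1\otimes\dots\otimes c_r).
\end{equation}
For $c\in V^{\otimes m}$,
\begin{equation}\label{eq:expand}
F_N(T(c))=\sum_{\alpha\in\mathcal A_m}N^{-h(\alpha)}I_N(K_\alpha c).
\end{equation}
Variables $G(c)$ of different degrees are independent, and $\E\,G(c)\overline{G(c')}=m\langle\Pi c,c'\rangle$ in degree $m$. In particular, $\sigma(P)^2=\sum_mm\|c_m\|^2$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:wick} to each term of $T$. In \eqref{eq:expand}, the centering removes exactly the terms with no unpaired point. An adjacent pair on a circle with at least three points has $h=0$. By \eqref{eq:stages}, a term indexed by $\omega$ and by a partial pairing $\alpha'$ of the remaining points therefore depends, apart from its sign, only on $\alpha=\omega\cup\alpha'$. In both sums, every circle has a point that is unpaired or is paired to another circle. So, given $\alpha$, the set $\omega$ is an arbitrary subset of its adjacent pairs. The signs cancel unless $\alpha$ is reduced.

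The limiting covariance is the part of \eqref{eq:cum} with $r=2$ and $h=0$. In the spoke-arc decomposition \cite[Section 3.1]{WY}, a nonempty arc carries a non-crossing pairing, and hence an adjacent pair. So only spokes remain. The two circles must then have the same length $m$, and there are $m$ such pairings, one for each rotation.
\end{proof}

We call these $m$ pairings the \emph{spoke pairings} of the two circles.

\subsection{Ladder decomposition}

A \emph{ladder} is a nonempty set of disjoint pairs of the form $\{x-j,y+j\}$, $0\le j<\ell$. Its pairs are its \emph{rungs}. The complement of a ladder in the circle consists of two intervals, its \emph{gaps}.

\begin{lemma}\label{lem:ladder}
Every $\alpha\in\mathcal A_m$ satisfies $1\le b(\alpha)\le h(\alpha)+1$. At most $m^{9h}$ elements of $\mathcal A_m$ have $h(\alpha)=h$. Only $\alpha=\varnothing$ has $h=0$. The elements with $h=1$ are the single ladders with two nonempty gaps.
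\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:euler}. Let $\alpha\ne\varnothing$. Since $\alpha$ is reduced, no closed cycle has length one. Let $v_2$ be the number of closed cycles of length two. Each of them links two pairs $\{x,y\}$ and $\{x-1,y+1\}$. A chain of such links cannot close up, because then every point would be paired. So $\alpha$ is a union of $|\alpha|-v_2$ ladders.

Every cycle of $\rho\alpha$ contains a paired point. Counting paired points gives $2|\alpha|\ge2v_2+3(v-v_2)+b$. Since $v=|\alpha|-h$, this says that
\[
|\alpha|-v_2\le3h-b .
\]
Hence $h\ge1$. There are at most $m^3$ ladders on the circle, which gives the count. If $h=1$, then $b=2$ by \eqref{eq:euler}, so there is one ladder. Its gaps are nonempty because $\alpha$ is reduced. Conversely, such a ladder has $v=|\alpha|-1$.
\end{proof}

\subsection{Comparison with Wiener chaos}

For a tensor $f$ on $b$ circles, define $I(f)$ by linear extension of
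\[
I(c_1\otimes\dots\otimes c_b)=\wick{G(c_1)\cdots G(c_b)} .
\]
Then $I(f)$ lies in the $b$-th Wiener chaos of the limiting Gaussian family. Neither $I(f)$ nor $I_N(f)$ changes when the circles are rotated or permuted. Let $f=\sum f_{m_1,\dots,m_b}$ be a finite formal sum of tensors on $b$ circles of the indicated lengths. Proposition~\ref{prop:reduced} gives
\begin{equation}\label{eq:iso}
\|I(f)\|_2^2\le b!\sum m_1\cdots m_b\,\|f_{m_1,\dots,m_b}\|^2,
\end{equation}
with equality if $f$ is invariant under these rotations and permutations.

\begin{lemma}\label{lem:compare}
Let $f_1,\dots,f_p$ be tensors with at most $n$ points each and with $B$ circles in total. Put $L=2pn$, and assume that $L^{12}\le N/2$. Then
\[
\Big|\E\prod_jI_N(f_j)^{\tau(j)}-\E\prod_jI(f_j)^{\tau(j)}\Big|\le\frac{2L^{B+12}}N\prod_j\|f_j\| .
\]
If $B=2$, the factor $2L^{B+12}/N$ can be replaced by $2L^{26}/N^2$. If $p$ is even and $f$ has $b$ circles and at most $n$ points, then $\|I_N(f)\|_p\le2L^b\|f\|$.
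\end{lemma}

\begin{proof}
Let $\pi$ occur in Lemma~\ref{lem:wick}(iii). Then $\rho\pi$ has no fixed point, and the sum of $(\text{length}-2)$ over its cycles is $2h(\pi)$. So $h=h(\pi)\ge0$, and the set $S$ of points in cycles of length at least three has at most $6h$ elements. For $x\notin S$ we have $\pi(x-1)=\pi(x)+1$. Therefore $\pi$ is determined by $S$, by its values on $S-1$, and by its value at one prescribed point of each circle. This leaves at most $L^{12h+B}$ pairings for each $h$.

If $h=0$, then $S=\varnothing$, so the circles are matched in twos by spoke pairings. The sum of these terms is the diagram formula for $\E\prod_jI(f_j)^{\tau(j)}$. Now use Lemma~\ref{lem:norm}(ii) and sum the geometric series in $h$. When $B=2$, only even $h$ occur, by \eqref{eq:euler}.
\end{proof}

\begin{remark}\label{rem:law}
For finitely many fixed tensors, $I_N(f)\to I(f)$ jointly in law. For tensors on one circle this follows from the method of moments, since the limit is Gaussian. In general $I(f)=q(G(c_1),G(c_2),\dots)$ for a polynomial $q$. Lemma~\ref{lem:compare} then shows that $I_N(f)-q(I_N(c_1),I_N(c_2),\dots)\to0$ in $L^2$.
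\end{remark}

\subsection{The contribution of one ladder}

For $P$ with coordinates $(c_m)$, put
\[
Q(P)=\sum_m\ \sum_{\alpha\in\mathcal A_m,\ h(\alpha)=1}I(K_\alpha c_m).
\]
Lemmas~\ref{lem:norm} and~\ref{lem:ladder} bound $Q(P)$ up to a power of $n$. The bounded window in Theorem~\ref{thm:threshold} requires a bound with no such loss. It comes from the near orthogonality of the rotations of a ladder.

\begin{proposition}\label{prop:Q}
If $D>1$ and $P\in\mathcal P_n$, then $\|Q(P)\|_2\le CD^{n/4}$.
\end{proposition}

\begin{proof}
Let $a,a',\ell\ge1$ satisfy $a+a'+2\ell=m$. Let $K_{a,a'}$ be the contraction along the ladder $\alpha$ whose first gap is $\{1,\dots,a\}$ and whose second gap has $a'$ points. Every ladder has two choices of first gap, and $c_m$ is cyclic. Hence
\begin{equation}\label{eq:Q}
Q(P)=\sum_m\frac m2\sum_{a,a'}I(K_{a,a'}c_m).
\end{equation}

Write $K=K_{a,a'}$. We always have $\|KR^jK^*\|\le D^\ell$. We claim that
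\[
\|KR^jK^*\|\le D^{m/4}\qquad\text{if }2j\not\equiv0\pmod m .
\]
All rungs $\{x,y\}$ of $\alpha$ have the same sum $x+y$ modulo $m$, so $\alpha$ and its rotation $\alpha'$ by $j$ have no common pair. Up to the order of the factors, $KR^jK^*$ is a tensor product over the components of the graph $\alpha\cup\alpha'$ on $\mathbb Z/m$. A component with $t$ points is of one of three kinds.
\begin{itemize}
\item A cycle has $t\ge4$, and gives the scalar $\sum_i\gamma_i^t\le D$.
\item A path with $t$ odd gives the operator $\operatorname{diag}(\gamma_i^{t-1})$, of norm at most $1$.
\item A path with $t$ even gives the vector $\sum_i\gamma_i^{t-1}e_i\otimes e_i$ or its adjoint, of norm at most $\sqrt D$.
\end{itemize}
In each case the norm is at most $D^{t/4}$, which proves the claim.

At most two residues $j$ satisfy $2j\equiv0$. Therefore
\[
m\|K\Pi\|^2=m\|K\Pi K^*\|\le2D^\ell+mD^{m/4}.
\]
Combining this with \eqref{eq:iso}, \eqref{eq:Q} and $m\|c_m\|^2\le1$, we get
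\[
\|Q(P)\|_2\le\sum_{m\le n}\ \sum_{a+a'<m}\sqrt{aa'}\,\big(D^{(m-a-a')/4}+\sqrt m\,D^{m/8}\big)\le CD^{n/4}.\qedhere
\]
\end{proof}

\section{Proof of main results}\label{sec:proof}

We use two observations repeatedly. First, if all tensors have nonnegative coefficients, then all terms in \eqref{eq:cum} and in Lemma~\ref{lem:wick}(iii) are nonnegative.

Second, in Theorem~\ref{thm:threshold}, (a) and (b) together imply (c) by the method of moments. In the other direction, suppose that along a subsequence there are $P_N\in\mathcal P_n$ such that each moment of $F_N(P_N)$ is bounded, while some cumulant of order at least three stays away from zero. Then (b) fails. So does (c), since along a further subsequence the laws and all moments converge.

\subsection{Proof of Theorems~\ref{thm:threshold} and~\ref{thm:rate} for $D\le1$}

\emph{Step 1: Reduction to trivalent maps.}
Let $P_1,\dots,P_r\in\mathcal P_n$ have coordinates $c_{j,m}$, with $c_{j,m}=0$ unless $1\le m\le n$. We bound the terms of \eqref{eq:cum} with a given $h\ge1$. Note that $h\le rn/2$ and $h\equiv r\pmod2$.

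A connected pairing glues $r$ polygons into a map with $r$ labeled faces. Its edges are the pairs and its vertices are the cycles of $\rho\pi$. If the pairing is reduced, no vertex has degree one. Erase the vertices of degree two, recording the lengths of the resulting edges. Then split each vertex of degree greater than three into trivalent vertices joined by edges of length zero. The result is a trivalent map with $2h$ vertices and $3h$ edges, whose faces have perimeters $m_1,\dots,m_r$. This map and its edge lengths determine $\pi$ up to at most $m_1\cdots m_r$ choices of starting points.

There are $(6h-1)!!$ ways to pair the half-edges of $2h$ labeled trivalent vertices. A connected map has at most $6h$ automorphisms, so it arises at least $(2h)!\,3^{2h}/(6h)$ times. Hence there are at most $(Ch)^h$ trivalent maps with $r$ labeled faces.

Call an edge \emph{mixed} if its two sides lie in faces of different types. Let $s$ be the total length of the other edges. By Lemma~\ref{lem:norm}(iii), one trivalent map contributes at most $N^{-h}W$, where
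\[
W=\sum_{\text{edge lengths}}D^{s/2}\prod_{j=1}^rm_j\|c_{j,m_j}\| .
\]

\emph{Step 2: Upper bound for $D<1$.}
At a trivalent vertex, either zero or two half-edges are mixed. So there are at most $2h$ mixed edges. Fix the lengths of the other edges. In the sum over the mixed lengths, apply Cauchy--Schwarz to separate the faces of type $1$ from those of type $*$. Every mixed edge borders exactly one face of each type, so both sums of squares factor over faces.

Let face $j$ border $q_j$ mixed edges. If $q_j=0$, its factor is $m_j^2\|c_{j,m_j}\|^2\le m_j\le2s$. If $q_j\ge1$, its factor is at most
\[
\binom{n+q_j-1}{q_j-1}\sum_mm^2\|c_{j,m}\|^2\le n\binom{n+q_j-1}{q_j-1}\le\frac{(Cn)^{q_j}}{q_j!}\le\exp(h)\Big(\frac{Cn}h\Big)^{q_j}.
\]
For each type the $q_j$ sum to at most $2h$, and we may assume that $Cn/h\ge1$. Thus the sum over the mixed lengths is at most $(1+2s)^{r/2}(Cn/h)^{2h}$. Since $D<1$, the sum of $D^{s/2}(1+2s)^{r/2}$ over the at most $3h$ remaining lengths is at most $C^h$. Therefore
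\begin{equation}\label{eq:sub}
\Delta_r(N,n)\le\sum_{h\ge1,\ h\equiv r\ (2)}\Big(\frac{Cn^2}{hN}\Big)^h .
\end{equation}
This proves the upper bound in Theorem~\ref{thm:rate}(i), and shows that (d) implies (a) and (b).

\emph{Step 3: Upper bound for $D=1$.}
The perimeters $m_j$ are linearly independent functions of the edge lengths. Indeed, suppose that $\sum_j\lambda_jm_j\equiv0$. Then $\lambda_i+\lambda_j=0$ whenever $i$ and $j$ are the faces on the two sides of an edge. The three equations at a vertex force $\lambda_j=0$ for each face meeting it, and every face meets a vertex.

Hence the perimeters and a suitable set of $3h-r$ lengths determine all the lengths. For given perimeters there are thus at most $\binom{rn+3h-r}{3h-r}$ choices. Also $\sum_mm\|c_{j,m}\|\le n$ by Cauchy--Schwarz. So $W\le(Cn)^{3h}/(3h-r)!$, and
\[
\Delta_r(N,n)\le\sum_{h\ge1}(Cn^3/N)^h .
\]

\emph{Step 4: Lower bounds.}
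Take $P=n^{-1/2}T(e_1^{\otimes n})$, so that $\sigma(P)=1$, and expand $\E|F_N(P)|^2$ by \eqref{eq:cum}. Cut the first circle into four nonempty intervals and reverse their cyclic order, keeping the order within each interval. Then join it to the second circle by a spoke pairing. On the original circles this gives $n\binom n4$ distinct reduced pairings. Each has $n-4$ vertices of degree two and two vertices of degree four, so $h=2$. Hence, for every $D$,
\begin{equation}\label{eq:low}
\Delta_2(N,n)\ge\binom n4N^{-2}.
\end{equation}

Next let $P^{(n)}=n^{-1}\sum_{m\le n}T(e_1^{\otimes m})$, which belongs to $\mathcal P_n$. Consider circles of lengths $a$, $a'$ and $a+a'$, the last of type $*$. Cut the last circle into intervals of lengths $a$ and $a'$, close these up, and join them to the first two circles by spoke pairings. This gives $aa'(a+a')$ reduced pairings with $h=1$. With $F=F_N(P^{(n)})$ and $n\ge2$, we obtain
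\begin{equation}\label{eq:third}
\kappa_3(F,F,\overline F)\ge\frac1{n^3N}\sum_{a+a'\le n}aa'(a+a')\ge\frac{n^2}{CN}.
\end{equation}

Suppose that $D<1$ and that (d) fails. Then $n\ge\delta\sqrt N$ along a subsequence, for some $\delta>0$, and (a) fails by \eqref{eq:low}. For $P^{(\lfloor\delta\sqrt N\rfloor)}$, each cumulant is bounded by \eqref{eq:sub}, and the third stays away from zero by \eqref{eq:third}. So (b) and (c) fail.

Finally, suppose that some parameter equals $1$, say $\gamma_1=1$. Fix a trivalent map with two faces and $h=2$; Step~1 produces one from the pairings used for \eqref{eq:low}. For $n\ge24$, give its six edges arbitrary integer lengths in $[n/24,n/12]$, and choose the two starting points. This yields at least $n^8/C$ distinct reduced pairings on circles of length at most $n$. Testing with $P^{(n)}$ gives $\Delta_2(N,n)\ge n^6/(CN^2)$. This completes the case $D\le1$. \qed

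\subsection{Proof of Theorems~\ref{thm:threshold} and~\ref{thm:rate} for $D>1$}

\emph{Step 1: Upper bounds.}
Let $\deg P\le n\le N^{1/100}$, and put
\[
A=D^{n/4},\qquad|c|=\sum_mD^{m/4}\|c_m\|\le CA\,\sigma(P).
\]
Group the terms of \eqref{eq:expand} according to $h$, writing $F_N(P)=\sum_{h\ge0}F^{(h)}$. By Lemmas~\ref{lem:norm} and~\ref{lem:ladder}, the tensors $N^{-h}K_\alpha c_m$ in $F^{(h)}$ have at most $h+1$ circles, and their norms sum to at most $n^{9h}N^{-h}|c|$. For fixed $k$, fixed even $p$ and large $N$, Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:tail}
\sum_m\ \sum_{\alpha\in\mathcal A_m,\ h(\alpha)\ge k}N^{-h(\alpha)}\|I_N(K_\alpha c_m)\|_p\le Cn^{10k+1}N^{-k}|c| .
\end{equation}
For $p=2$, the condition $4\le n\le N^{1/100}$ already makes $N$ large enough.

Let $P,P'\in\mathcal P_n$. The norms of the tensors in $F^{(0)}$ sum to at most $n$. Use Lemma~\ref{lem:compare} for the products in which both factors have $h\le1$. Use Cauchy--Schwarz and \eqref{eq:tail} for the others. The first and second chaoses are orthogonal, so for $\tau\in\{1,*\}$,
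\begin{multline*}
\E F_N(P)F_N(P')^\tau=\E F_\infty(P)F_\infty(P')^\tau+\frac{\E\,Q(P)Q(P')^\tau}{N^2}\\
+O\Big(\frac{n^{50}A}{N^2}+\frac{n^{50}A^2}{N^3}\Big).
\end{multline*}
We have $n^{50}\le CA$ and $n^{50}\le N$. Proposition~\ref{prop:Q} now yields $\Delta_2(N,n)\le CA^2/N^2$.

Suppose further that $A=O(N)$, so that $n=O(\log N)$. By Lemma~\ref{lem:compare} and \eqref{eq:tail} with $k=2$, each joint moment of the $F_N(P)$ and their conjugates differs by $o(1)$ from that of the variables
\begin{equation}\label{eq:Y}
Y(P)=F_\infty(P)+N^{-1}Q(P),
\end{equation}
uniformly over $\mathcal P_n$. These moments are bounded, by Proposition~\ref{prop:Q} and \eqref{eq:hyper}. Condition (d) says that $A/N\to0$. Then $N^{-1}Q(P)\to0$ uniformly in every $L^p$, and (a) and (b) follow.

\emph{Step 2: The extremal polynomial.}
Let $\ell\ge1$ and $m=2\ell+2$. Let $y=K_{1,1}^*(e_1\otimes e_1)\in V^{\otimes m}$, which is the tensor in \eqref{eq:example}. Put $c=\Pi y$ and $\sigma=\sigma(T(c))$, and let $P=T(c)/\sigma$. By positivity,
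\[
\sigma^2=m\langle c,y\rangle=\sum_j\langle R^jy,y\rangle\ge\|y\|^2=D^\ell .
\]
The variable $U=\wick{G(e_1)^2}$ has $\|U\|_2=\sqrt2$. Only the term $a=a'=1$ of \eqref{eq:Q} is correlated with it. Therefore
\begin{equation}\label{eq:corr}
\E\,Q(P)\overline U=\frac m\sigma\langle K_{1,1}c,e_1\otimes e_1\rangle=\sigma\ge D^{\ell/2}.
\end{equation}
Expand $\E|F_N(P)|^2$ by \eqref{eq:expand} and Lemma~\ref{lem:wick}(iii). All terms are nonnegative. Keeping only the pairings with $h(\pi)=0$ in $\E|F^{(0)}|^2$ and $\E|F^{(1)}|^2$, we get
\[
\E|F_N(P)|^2\ge1+N^{-2}\|Q(P)\|_2^2\ge1+\frac{D^\ell}{2N^2}\qquad\text{for every }N.
\]
The choice $\ell=\lfloor(n-2)/2\rfloor$ completes the proof of Theorem~\ref{thm:rate}(ii). It also shows that (a) implies (d).

\emph{Step 3: Failure of the central limit theorem.}
Suppose that (d) fails. Along a subsequence we can choose $\ell$ with $2\ell+2\le n$ and $D^{\ell/2}\asymp N$. For the polynomial $P$ of Step~2, the approximation \eqref{eq:Y} applies with $2\ell+2$ in place of $n$. In terms of a standard real Gaussian vector $g$, write
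\[
Y(P)=Y_1+\mathrm iY_2,\qquad Y_j=b_j^Tg+g^TM_jg-\Tr M_j,\qquad G(e_1)=z^Tg .
\]
Here the $b_j$ are real, the $M_j$ are real symmetric, and $z$ is a complex unit vector. By \eqref{eq:corr},
\[
2\bar z^T(M_1+\mathrm iM_2)\bar z=\E\,Y(P)\overline U=\sigma/N .
\]
So $\|M_j\|\ge D^{\ell/2}/(4N)$ for some $j$. For this $j$, the cumulant
\[
\kappa_4(Y_j)=48\big(\Tr M_j^4+|M_jb_j|^2\big)\ge48\|M_j\|^4
\]
stays away from zero. Hence (b) and (c) fail. \qed

\subsection{Proof of Theorem~\ref{thm:chaos}}

\begin{proof}[Proof of {\rm(i)}]
Let $P=P_N$ have degree $n$, and keep the notation $A$ and $|c|$. Group the terms of \eqref{eq:expand} according to the number of circles:
\[
F_N(P)=\sum_{b\ge1}I_N(f_b).
\]
We symmetrize each $f_b$ under rotations and permutations of its circles. Put $Y=\sum_{b\le k}I(f_b)$.

We first show that cancellation cannot make $Y$ too small. The tensor $K_\alpha c_m$ has $m-2|\alpha|$ points, and
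\[
D^{(m-2|\alpha|)/4}\|K_\alpha c_m\|\le D^{m/4}\|c_m\| .
\]
Thus contractions do not increase the weighted norm $|\cdot|$. By Lemma~\ref{lem:ladder},
\[
|f_1-c|\le\sum_{h\ge1}n^{9h}N^{-h}|c|\le|c|/2
\]
for large $N$. Consequently
\[
0<|c|\le2|f_1|\le CA\|I(f_1)\|_2\le CA\|Y\|_2 .
\]

All terms with $b>k$ have $h\ge k$. Since $A\le N^{k-\varepsilon/4}$, the estimate \eqref{eq:tail} shows that their sum is $o(\|Y\|_2)$ in every $L^p$. The sums $f_1,\dots,f_k$ have at most $kn^k$ components in total. Each component has norm at most $\|Y\|_2$, by the equality case of \eqref{eq:iso}. As $n=O(\log N)$, Lemma~\ref{lem:compare} shows that each mixed moment of $F_N(P)/\|Y\|_2$ differs by $o(1)$ from that of $Y_N=Y/\|Y\|_2$. In particular $\|F_N(P)\|_2/\|Y\|_2\to1$. Both assertions now follow from \eqref{eq:hyper}.
\end{proof}

\begin{proof}[Proof of {\rm(ii)}]
For a tensor or scalar $f$, let $\iota f=\sum_i\gamma_i\,e_i\otimes f\otimes e_i$. Put
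\[
w=e_1\otimes e_1,\qquad\delta=\frac\varepsilon{4k},\qquad\ell=\lceil(2+\delta)\log_DN\rceil .
\]
On one circle with $m=2k\ell+2k+1$ points, define
\[
c=e_1\otimes(\iota^\ell w)^{\otimes k},\qquad P_N=N^kD^{-k\ell}\,T(c).
\]
The degree bound holds for large $N$, and \eqref{eq:expand} gives
\begin{equation}\label{eq:star}
F_N(P_N)=\sum_{\alpha\in\mathcal A_m}N^{k-h(\alpha)}I_N(D^{-k\ell}K_\alpha c).
\end{equation}
Let $\beta$ be the partial pairing formed by the pairs that $\iota$ inserts. It consists of $k$ ladders with $\ell$ rungs each. For $\alpha\in\mathcal A_m$, put $u=|\beta\setminus\alpha|$. A \emph{run} is a maximal nonempty set of consecutive rungs of one of these ladders that all belong to $\alpha$. Let $\lambda$ be the number of runs.

\smallskip
\emph{Claim 1: $\|D^{-k\ell}K_\alpha c\|\le D^{-u/2}$.}
The tensor $K_\alpha c$ factors over the components of the graph $\alpha\cup\beta$. Each of the $k\ell-u$ common pairs gives a factor $D$. Consider any other component, and let it contain $t$ pairs of $\beta$. If it is a cycle, then $t\ge2$ and its factor is at most $D$. If it is a path, its factor has norm at most $\sqrt D$, and at most $1$ when $t=0$. In all cases the norm is at most $D^{t/2}$. These numbers $t$ sum to $u$, which proves the claim.

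\smallskip
\emph{Claim 2: $h(\alpha)\ge\lambda$.}
Contract $\alpha_1=\alpha\cap\beta$ first. We have $h(\alpha_1)=\lambda$, and $\lambda+1$ circles remain. The \emph{outer} circle contains the first point of $c$ and has odd length. Each other circle lies directly inside a run and has even length. It is either an interval of the original circle, or a union of two intervals matched by rungs in $\beta\setminus\alpha$.

By \eqref{eq:euler}, a component of $\alpha_2=\alpha\setminus\beta$ has $h\ge0$ unless it is a non-crossing pairing of one whole circle. On the outer circle this is impossible by parity. On another circle, a pair within one of its intervals would force an adjacent pair in $\alpha$. So that circle would consist of two intervals, with all pairs going from one to the other. Being non-crossing, these pairs would be the rungs in $\beta\setminus\alpha$, a contradiction. Thus every component of $\alpha_2$ has $h\ge0$, and \eqref{eq:stages} proves the claim.

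\smallskip
\emph{Negligible terms.}
Recall that $m=O(\log N)$. By Claim~1 and Lemmas~\ref{lem:ladder} and~\ref{lem:compare}, the sum of the terms of \eqref{eq:star} with $h>k$ tends to zero in every $L^p$.

Now suppose that $h\le k$ and that $j\ge1$ ladders contain no run. Claim~2 gives $k-h\le j$, and clearly $u\ge j\ell$. Hence
\[
N^{k-h}D^{-u/2}\le(ND^{-\ell/2})^j\le N^{-\delta/2}.
\]
The number of such terms is at most a power of $\log N$, so they too are negligible.

\smallskip
\emph{The remaining terms.}
These have $h=\lambda=k$. Each ladder contains exactly one run, and every component of $\alpha_2$ has $h=0$. Let the $i$-th ladder have $s_i$ rungs outside its run and $t_i$ rungs inside it. Then $s_i+t_i<\ell$ and $u=\sum_i(s_i+t_i)$. On the $k+1$ circles left by $\alpha_1$,
\[
D^{-k\ell}K_{\alpha_1}c=D^{-u}\,z_s\otimes\iota^{t_1}w\otimes\dots\otimes\iota^{t_k}w,\qquad z_s=e_1\otimes\iota^{s_1}1\otimes\dots\otimes\iota^{s_k}1 .
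\]

By \eqref{eq:euler}, a component with $h=0$ has $(r,b)=(1,1)$ or $(2,0)$. By parity, the outer circle is therefore a component by itself, with $b=1$. Its partial pairing ranges over the set $\mathcal B_s$ of those with $h=0$ that contain no pair of $\beta$ and no pair adjacent on the original circle. This set does not depend on $\ell$ or $t$.

On the inner circles $\alpha_2$ is reduced. Indeed, the first and last points of the $i$-th inner circle form a rung in $\beta\setminus\alpha$ if $t_i\ge1$, and they are adjacent on the original circle if $t_i=0$. By Lemma~\ref{lem:ladder} and the proof of Proposition~\ref{prop:reduced}, each inner circle is either untouched or joined to another by a spoke pairing. Conversely, every such choice gives one of the remaining terms.

Let $S_N(s,t)$ be the sum of the remaining terms with given $s$ and $t$. Put
\[
\eta_s=D^{-s_1-\dots-s_k}\sum_{\omega\in\mathcal B_s}G(K_\omega z_s),\qquad\xi_j=D^{-j}G(\iota^jw).
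\]
The $\eta_s$ involve only odd degrees and the $\xi_j$ only even degrees, so the two families are independent. Fix $s$ and $t$. Once $\ell>u$, the tensors in $S_N(s,t)$ do not depend on $N$. Summing over the spoke pairings of inner circles $i$ and $j$ gives the factor $\E\,\xi_{t_i}\xi_{t_j}$. So Remark~\ref{rem:law} gives, jointly in law for finitely many $(s,t)$,
\[
S_N(s,t)\longrightarrow\sum_\mu\prod_{\{i,j\}\in\mu}\E[\xi_{t_i}\xi_{t_j}]\ \wick{\eta_s\prod_{i\text{ unpaired}}\xi_{t_i}}\ =\ \eta_s\,\xi_{t_1}\cdots\xi_{t_k}.
\]
Here $\mu$ runs over the partial pairings of $\{1,\dots,k\}$, and the equality is Wick's formula.

It remains to sum over $s$ and $t$. The number of terms in $S_N(s,t)$ is at most the number that occur for $\ell=u+1$. By Lemma~\ref{lem:ladder} this is at most $C(u+1)^{9k}$. Each tensor has at most $2u+2k+1$ points, at most $k+1$ circles, and norm at most $D^{-u/2}$. Lemma~\ref{lem:compare} gives
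\[
\|S_N(s,t)\|_p\le C(u+1)^{10k+1}D^{-u/2},
\]
uniformly for large $N$. This is summable over $(s,t)$. The same counts and norm bounds show that $\eta=\sum_s\eta_s$ and $\xi=\sum_j\xi_j$ converge absolutely in every $L^p$. Hence $F_N(P_N)\to\eta\xi^k$ in law, and the uniform $L^p$ bounds give convergence of moments.

Finally, $\E\,\eta\,\overline{G(e_1)}\ge1$ by positivity, and $\E\,\xi\,\overline{G(w)}=2$. So $\eta$ and $\xi$ are nonzero.
\end{proof}

\begin{remark}[The real case]
Theorem~\ref{thm:threshold} does not carry over to real matrices as stated. Take $d\ge2$ independent real Ginibre matrices, so that $D=0$, and let $P=\sum_{|u|=\ell}X_1X_uX_u$. All Wick terms are nonnegative. Pairing the two copies of $X_u$ letter by letter gives $\kappa_2(\Tr P,\Tr X_1)\ge d^\ell/N$, so the variance of $\Tr P$ is at least $d^{2\ell}/N^2$. In the real covariance formula of \cite[Section 3]{WY}, only pairings made of straight spokes survive, so $\sigma(P)^2\le(2\ell+1)d^\ell$. The formula therefore fails by degree $(4+\varepsilon)\log_dN$ for every $\varepsilon>0$. We do not prove a matching positive result for real matrices.
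\end{remark}

\end{document}
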